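# Existence of local solutions in quasiconcave bilevel programming: lower bounds for concave second levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a quasiconcave bilevel programming (QCBP) problem both objectives are quasiconcave and the common constraints define a bounded polyhedron. Calvete and Galé let the second level respond with any local minimizer and stated that, under strong regularity, some extreme point is a local solution. We show that this fails when the regularity condition is read so that it can be satisfied, and we determine how hard it is to decide whether the conclusion holds.

For a linear first level objective and a concave quadratic second level objective, existence of a local solution is NP-complete under strong regularity. Under Kojima's weaker strong stability conditions it is NP-complete with one first level variable and $\Sigma_2^p$-complete with two or more. If second level local solutions are only assumed to be isolated, it is $\Sigma_2^p$-complete already with one variable, and $\Sigma_3^p$-complete when concave piecewise linear terms are allowed. For smooth, concave, strongly regular second levels given by an oracle, enumerating the extreme points is optimal in the worst case up to a constant factor.

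**Keywords:** Bilevel programming, quasiconcave function, local optimality, strong regularity, extreme point, polynomial hierarchy

**AMS Classification:** 90C26, 90C31, 68Q17

## 1 Introduction

A bilevel program models two decision makers who act in turn. The first chooses $x\in\mathbb R^{n_1}$, anticipating that the second will choose $y\in\mathbb R^{n_2}$ according to a different objective:

$$
\begin{aligned}
\text{Minimize}\quad & f_1(x,y),\quad\text{where } y \text{ solves}\\
\text{Minimize}\quad & f_2(x,y)\\
\text{subject to:}\quad & (x,y)\in S=\{(x,y):Ax+By\le e\}.
\end{aligned}\tag{1}
$$

In the QCBP problem, $f_1$ and $f_2$ are quasiconcave and $S$ is non-empty and bounded. We write $z=(x,y)$, and $S_1$ for the set of values that $x$ takes on $S$. For $x\in S_1$ the second level problem is

$$
\text{Minimize } f_2(x,y)\quad\text{subject to: } y\in S(x)=\{y:(x,y)\in S\}.\tag{2}
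$$

If (2) always has a unique global solution, an extreme point of $S$ solves (1) [3]. Without uniqueness this can fail [5]. Calvete and Galé [4] therefore adopted the local notion of Falk and Liu [7], in which the induced region is

$$
\mathrm{IR}=\{(x,y)\in S: y\text{ is a local solution to (2)}\}.
$$

Under a strong regularity condition, which makes all these local solutions isolated, they state that IR is a connected union of faces of $S$ and that some extreme point of $S$ is a local solution to (1) [4, Lemmas 7 and 8, Theorem 9]. They conclude by suggesting enumerative algorithms.

The closest lower bounds that we know for local bilevel optimality concern linear problems and lie at the first level of the polynomial hierarchy. Checking local optimality is NP-hard [14], and so is finding a local solution [10]. With a single first level variable, however, a local solution can be found in polynomial time [13]. For global optimality, polynomial bilevel programs are $\Sigma_2^p$-hard [2].

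Existence questions have been studied in neighbouring settings. Local minimax points need not exist [8]. Existence is NP-hard for local minimizers of quadratic programs on unbounded polyhedra [1], and $\Sigma_2^p$-complete for evolutionarily stable strategies [6].

Our aim is to measure how much of the result of [4] can be retained. We give a counterexample and then classify the existence problem, for linear $f_1$ and the concave functions (4) below, under four successively weaker conditions. The problem is complete for the first, second or third level of the hierarchy. At the second and third levels it is harder than global minimization over IR, unless the hierarchy collapses. We also give lower bounds for finding a local solution that is known to exist.

Section 2 presents the counterexample. Section 3 collects the definitions and a stability theorem. The main results are proved in section 4, and section 5 discusses their scope.

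## 2 Does strong regularity guarantee a local solution?

The condition in [4] asks for the strong second order sufficient (SSOS) and linear independence (LI) conditions at every local solution to (2), for every $x\in S_1$. We impose them on the *second level constraints*, meaning those in which $y$ occurs.

This reading is necessary. If the gradients in $y$ of all active constraints were independent at a point of $S(x)$, then $S(x')$ would be non-empty for all $x'$ near $x$. This is impossible on the boundary of $S_1$, so no QCBP problem would satisfy the hypothesis.

Consider the problem

$$
\begin{aligned}
\text{Minimize}\quad & y,\quad\text{where } y \text{ locally solves}\\
\text{Minimize}\quad & -(y+5x-2)^2\\
\text{subject to:}\quad & -1-x\le y\le 1+x,\qquad 0\le x\le 1.
\end{aligned}\tag{3}
$$

By strict concavity, only the endpoints of $S(x)$ can be local solutions to (2). The upper one is a local solution exactly when $6x-1>0$, and the lower one exactly when $4x-3<0$. In either case one second level constraint is active and its multiplier is positive, so SSOS and LI hold. Nevertheless,

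$$
\mathrm{IR}=\{(x,1+x):\tfrac16<x\le1\}\ \cup\ \{(x,-1-x):0\le x<\tfrac34\}.
$$

This set is neither connected nor a union of faces. On each segment $f_1$ decreases strictly towards the missing endpoint, so (3) has no local solution at all.

Two steps in [4] account for the discrepancy. The proof of Lemma 6 there passes to a limit, although IR need not be closed. The proof of Lemma 8 treats the locally defined responses as a single function. The theorem of [3] is unaffected, and the proof of Theorem 9 in [4] is valid whenever IR is a union of faces.

One might hope for an efficient test that recognizes the exceptions. We shall see that none exists unless P = NP.

## 3 Local solutions and regularity conditions

**Definition 1** ([7]). *A point $z\in\mathrm{IR}$ is a local solution to (1) if $f_1(z)\le f_1(z')$ for all $z'\in\mathrm{IR}$ in some neighborhood of $z$.*

Let $B_j$ denote the rows of $B$. The Mangasarian–Fromovitz (MF) condition holds if some $d$ satisfies $B_jd<0$ for all active second level constraints. SSOS holds for a Karush–Kuhn–Tucker multiplier vector $\mu$ if $\nabla^2_{yy}f_2$ is positive definite on $\{d:B_jd=0\text{ whenever }\mu_j>0\}$. For concave $f_2$, this means exactly that the rows with positive multipliers have rank $n_2$.

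**Theorem 2** (Kojima [9]). *Let $f_2$ be $C^2$ and $(x^0,y^0)\in\mathrm{IR}$. Suppose that MF holds there and that SSOS holds for every multiplier vector. Then there are neighborhoods $U$ of $x^0$ and $V$ of $y^0$ such that, for each $x\in U\cap S_1$, problem (2) has exactly one local solution in $V$. This solution depends continuously on $x$.*

An *instance* is a QCBP problem with rational data in which $f_1$ is linear and

$$
f_2(z)=q(z)+\sum_i\min_j\ell_{ij}(z).\tag{4}
$$

Here $q$ is a concave polynomial of degree at most two and the $\ell_{ij}$ are explicitly listed affine functions. We call $f_2$ *quadratic* if the sum is absent.

**Definition 3.** *The following conditions refer to all local solutions to (2), for all $x\in S_1$.*

- *(R1) $f_2$ is quadratic, and LI and SSOS hold (strong regularity).*
- *(R2) $f_2$ is quadratic, MF holds, and SSOS holds for every multiplier vector (strong stability).*
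- *(R3) $f_2$ is quadratic and the local solutions are isolated.*
- *(R4) The local solutions are isolated.*

Each condition implies the next. We treat them as promises, so an algorithm need only be correct on instances that satisfy the condition.

Our reductions start from the following problems [12]:

- $\exists a\,\Phi$, with $\Phi$ in 3-CNF, is NP-complete.
- $\exists a\,\forall b\,\Phi$, with $\Phi$ in 3-DNF, is $\Sigma_2^p$-complete.
- $\exists a\,\forall b\,\exists c\,\Phi$, with $\Phi$ in 3-CNF, is $\Sigma_3^p$-complete.

Without the block $a$, the last two are coNP-complete and $\Pi_2^p$-complete. We encode true by $1$ and false by $-1$. For a literal $l$ and a vector $w$ indexed by variables, $l(w)$ is the corresponding coordinate of $w$, with its sign reversed if $l$ is negated.

## 4 Complexity of a bilevel local solution to the QCBP problem

We first describe IR and derive the upper bounds. One-sided directional derivatives are denoted by $f'(y;d)$.

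**Lemma 4.** *Let $f:\mathbb R^{n_2}\to\mathbb R$ be concave and let $P$ be a polytope.*

*(a) A point $y$ is a strict local minimizer of $f$ on $P$ if and only if it is an extreme point and $f'(y;d)>0$ along every edge leaving $y$. In that case $f'(y;d)>0$ for every feasible direction $d\ne0$.*

*(b) All local minimizers are isolated if and only if all are strict. This holds when $f$ is strictly concave.*

*Proof.* (a) By concavity, a strict local minimizer is not interior to a segment of $P$. The inequality $f(y+td)\le f(y)+tf'(y;d)$ shows that its derivatives in feasible directions are positive.

Conversely, suppose the derivatives along the edges are positive. Choose on each edge a point where $f>f(y)$. The convex hull of these points and $y$ is a neighborhood of $y$ in $P$, and by concavity $y$ is its only minimizer.

(b) A non-strict local minimizer is a limit of other local minimizers with the same value. Strict ones are finite in number by (a). Finally, if $f$ is strictly concave and $f'(y;d)\le0$ with $d\ne0$, then $f(y+td)<f(y)$ for all $t>0$. So every local minimizer has positive derivatives in all feasible directions, and it is an extreme point by strict concavity. □

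**Lemma 5.** *Let $f_2$ be a finite concave function for which (R4) holds, and suppose LI holds at $z\in\mathrm{IR}$. Let $F$ be the face of $S$ defined by the second level constraints active at $z$. Then IR and $F$ coincide near $z$. For linear $f_1$, therefore, $z$ is a local solution if and only if it minimizes $f_1$ on $F$.*

*Proof.* By Lemma 4 and LI, exactly $n_2$ second level constraints are active at $z$. No others are active nearby. A nearby point $(x',y')\in\mathrm{IR}$ has $y'$ extreme in $S(x')$, so all $n_2$ are active and the point lies in $F$.

Conversely, at nearby points of $F$ the second level has the same edge directions $d$. For each of them, $f_2(z+t(0,d))>f_2(z)$ for some $t>0$. This inequality persists near $z$, so the edge derivatives remain positive. □

Under (R1), the set of active second level constraints is thus locally constant on IR. Hence IR is connected only if it is the graph of a single affine map.

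**Lemma 6.** *Deciding whether an instance has a local solution is in $\Sigma_3^p$ under (R4), in $\Sigma_2^p$ under (R3), and in NP under (R1) or under (R2) with $n_1=1$. The same holds for extreme point local solutions. Deciding whether $f_1(z)\le\theta$ for some $z\in\mathrm{IR}$ is in $\Sigma_2^p$ under (R4) and in NP under (R3).*

*Proof.* Call a rational object *short* if its size is polynomially bounded in the input size.

*Membership in IR.* For every set of $n_2-1$ independent rows of $B$, take two opposite short generators of its kernel. The resulting set $D$ contains all edge directions of all the polytopes $S(x)$. By Lemma 4, $z\in S$ belongs to IR if and only if the active rows of $B$ have rank $n_2$ and $f_2'(z;(0,d))>0$ for all feasible $d\in D$. So membership is in coNP.

For quadratic $f_2$ membership is in P, because linear programming decides whether some feasible $d\neq0$ has $\nabla_yq(z)\cdot d\le0$.

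*Cells.* Let $\mathcal A$ consist of the constraint functions, the differences $\ell_{ij}-\ell_{ij'}$, and the functions

$$
z\mapsto\nabla_yq(z)\cdot d+\sum_i\nabla_y\ell_{i\,j(i)}\cdot d
$$

for all $d\in D$ and all choices $j(\cdot)$. These are finitely many short affine functions. Their signs partition $S$ into relatively open convex cells. By the test above, IR is a union of cells.

If a cell meets a set defined by short linear inequalities, strict or not, then the intersection contains a short point. Indeed, the vertices of its closure are short, and we can take the barycenter of a maximal affinely independent set of them. This proves the last assertion of the lemma.

*Local optimality.* Say that $z'\in S$ *conforms* to $z$ if every member of $\mathcal A$ that is non-zero at $z$ has the same sign at $z'$. The segment $(z,z']$ then lies in the cell of $z'$. All points of $S$ near $z$ conform to $z$. As $f_1$ is linear, $z\in\mathrm{IR}$ is a local solution if and only if $f_1(z')\ge f_1(z)$ for every conforming $z'\in\mathrm{IR}$.

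In particular, $f_1$ is constant on the cell of a local solution, since the cell is relatively open. Points of one cell have the same conforming points. Hence the whole cell consists of local solutions, and one of them is short. Extreme points are always short and can be recognized in polynomial time.

For short $z$ we can compute a short $\rho>0$ such that every $z'\in S$ with $\|z'-z\|_\infty<\rho$ conforms to $z$. Consequently, a local solution exists if and only if

$$
\exists z\ \Big[z\in\mathrm{IR}\ \text{ and }\ \forall z'\ \big(\|z'-z\|_\infty<\rho,\ f_1(z')<f_1(z)\ \Rightarrow\ z'\notin\mathrm{IR}\big)\Big],
$$

with both quantifiers over short points. This gives the bounds under (R4) and (R3).

Under (R1), we guess $z$ and apply Lemma 5, which requires one linear program.

Under (R2) with $n_1=1$, we guess $z=(x,y)\in\mathrm{IR}$. For each side of $x$ on which the interval $S_1$ extends, we also guess a short $z'\in\mathrm{IR}$ on that side with $\|z'-z\|_\infty<\rho$ and $f_1(z')\ge f_1(z)$. By Theorem 2 such points exist if $z$ is a local solution. Conversely, the segments $[z,z']$ lie in IR, and by Theorem 2 they exhaust IR near $z$. □

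We turn to the lower bounds. They use homogeneity to confine local solutions to one end of a ray, an idea also used in [1, 10]. A common device excludes the other end.

In each construction, $x\in[0,1]$ is a scalar first level variable. Given Boolean variables $a_1,\dots,a_p$, we add a variable $a_0$. The second level receives variables $u_0,\dots,u_p\in[-1,1]$, which occur in no other constraint. Its objective has the form

$$
f_2=-Q+E,\qquad Q=(u_0+4x-2)^2+\sum_{i=1}^pu_i^2,
$$

where each $\partial E/\partial u_i$ is affine and has absolute value less than $2$ on $S$.

At $u=\alpha\in\{-1,1\}^{p+1}$, the inward derivative of $f_2$ along $u_i$ is positive for $i\ge1$. For $i=0$ it is positive exactly when

$$
2+\alpha_0(8x-4)-\alpha_0\,\partial E/\partial u_0>0.\tag{5}
$$

Condition (5) is open. It forces $\alpha_0=-1$ at $x=0$ and $\alpha_0=1$ at $x=1$. It holds whenever $\alpha_0=-1$ and $x\le\frac12$.

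All local solutions below will have $x=0$. This face of $S$ corresponds to a single first level decision, so they will be extreme points of $S$ by Lemma 4.

**Lemma 7.** *With $n_1=1$, existence of a local solution is NP-hard under (R1) and $\Sigma_2^p$-hard under (R3).*

*Proof.* For the first claim, take a sentence $\exists a\,\Phi$ and put $t=1+x$. For the second, take $\exists a\,\forall b\,\Phi$ and put $t=x$.

Represent $a_0\vee\Phi$ by a circuit of bounded depth with $N$ nodes, whose gates are NAND gates with any number of inputs. Input nodes have depth one. Give each node $g$ a second level variable $v_g\in[-t,t]$, and define

$$
r_g=\begin{cases}
v_g+3u_i & \text{if $g$ is the input } a_i,\\
v_g & \text{if $g$ is an input } b_i,\\
v_g+2\big((k-1)t-v_{g_1}-\dots-v_{g_k}\big) & \text{if $g$ has predecessors } g_1,\dots,g_k.
\end{cases}
$$

With $\varepsilon=1/(20N^2)$, set

$$
f_1=v_{\rm output},\qquad E=-\sum_g\varepsilon^{\operatorname{depth}(g)}r_g^2 .
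$$

Weights that decrease along a circuit are a standard tool in local search; see, for example, [11].

We have $|\partial E/\partial u_i|\le30\varepsilon<2$. The squared forms in $f_2$ are triangular in $(u,v)$ with unit diagonal. Hence $f_2$ is strictly concave in $(u,v)$, and (R3) holds. For $t=1+x$, the set $S(x)$ is a full-dimensional box. By Lemma 4 its local minimizers are vertices with non-zero partial derivatives, so (R1) holds.

Consider a vertex $(\alpha,t\sigma)$ of $S(x)$ with $t>0$. There $|r_g|\ge t/2$ for all nodes and $|r_g|\le4Nt$ for all gates. Therefore

$$
\partial f_2/\partial v_g=-2\varepsilon^{\operatorname{depth}(g)}(r_g+\delta_g),\qquad|\delta_g|\le8N^2\varepsilon t<t/2 .
$$

The inward derivative along $v_g$ is thus positive exactly when $\sigma_g$ is the sign of $r_g$. That sign is $\alpha_i$ at the input $a_i$, is $\sigma_g$ at an input $b_i$, and is the NAND of the predecessors' signs at a gate. So these conditions say that $\sigma$ is the evaluation of the circuit on $\alpha$ and some $b$.

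For each such pair, call the segment $\{(x,\alpha,t\sigma):0\le x\le1\}$ a *branch*. Then IR consists of the points of branches that satisfy (5). This description is also correct when $t=0$. Along a branch, $f_1$ has slope $\sigma_{\rm output}=\pm1$.

Since (5) is open, no point with $0<x<1$ is a local solution. At $x=1$ we have $\alpha_0=1$, so the slope is $1$ and decreasing $x$ improves $f_1$.

At $x=0$ we have $\alpha=(-1,a)$. Such a point is a local solution exactly when all branches through it have slope $1$. For $t=1+x$ there is one branch, and the condition is $\Phi(a)$. For $t=x$ there is one for every $b$, and the condition is $\forall b\,\Phi(a,b)$. □

In the second reduction, one response splits into many. Theorem 2 forbids this under (R2), but a second first level variable restores the hardness. We let a linear part of the second level decode a scalar into all Boolean vectors. This idea comes from Sugishita and Carvalho [13], who use ternary digits. We use a Gray code.

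**Lemma 8.** *With $n_1=2$, existence of a local solution is $\Sigma_2^p$-hard under (R2).*

*Proof.* Take $\exists a\,\forall b\,\Phi$ with $b=(b_1,\dots,b_k)$. Let $T_1,\dots,T_m$ be the terms of the DNF $a_0\vee\Phi$. We may assume that no term contains a variable twice. The first level chooses $(x,\eta)$ with $0\le x\le1$ and $|\eta|\le(2^k-1)x$.

*The decoder.* Introduce second level variables $s_i^\pm$ for $1\le i\le k$, the linear forms

$$
\eta_k=\eta,\qquad\eta_{i-1}=s_i^++s_i^--(2^{i-1}-1)x,\qquad\xi_i=\eta_i-s_i^++s_i^-,
$$

and the constraints

$$
\max\{0,\pm\eta_i-x\}\le s_i^\pm\le2^k.\tag{6}
$$

Write $\gamma=(\gamma_1,\dots,\gamma_R)=(s_k^+,s_k^-,\dots,s_1^+,s_1^-)$. Let $\hat\gamma(x,\eta)$ be obtained by setting these variables, in order, to their lower bounds. Hats will denote values at $\hat\gamma$.

By induction $|\hat\eta_i|\le(2^i-1)x$, so the upper bounds in (6) are inactive at $\hat\gamma$. The map $\hat\xi$ is continuous and positively homogeneous, with values in $[-x,x]^k$. It has the following property.

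(G) *For $x=1$, the odd integers $\eta$ are mapped onto $\{-1,1\}^k$, and each interval between consecutive ones is mapped affinely onto an edge of the cube.*

This follows by induction on $k$. For $|\eta|\le1$ we have $\hat\xi_k=\eta$, while $\hat\eta_{k-1}$ stays at the left end of its range. For $\pm\eta\ge1$ we have $\hat\xi_k=\pm1$, while $\hat\eta_{k-1}=|\eta|-2^{k-1}$ traverses its range.

Now let $\gamma$ satisfy (6). Put $\delta=\gamma-\hat\gamma$ and $\Delta_i=|\delta_1|+\dots+|\delta_i|$. The lower bounds on $\gamma_i$ involve only earlier entries of $\gamma$, with coefficients $0,\pm1$. Hence $\delta_i\ge-\Delta_{i-1}$, which gives $\Delta_i\le\delta_i+3\Delta_{i-1}$. It follows that

$$
\sum_{i=1}^R3^{R-i}(\gamma_i-\hat\gamma_i)\ \ge\ \|\gamma-\hat\gamma\|_1.\tag{7}
$$

*The instance.* Let $\beta_j$ be the minimum of $2x$ and the quantities $x+l(\xi)$, where $l$ runs over the $b$-literals of $T_j$. Put $M=2^{k+2}$ and add second level variables

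$$
0\le w_j\le M+\beta_j,\qquad j=1,\dots,m.
$$

These are linear constraints. Under (6) we have $|\xi_i|\le3\cdot2^k$, so $0<M+\beta_j<2M$.

Let $\kappa_j(u)=1+\sum_l(l(u)-1)$, where $l$ runs over the $a$-literals of $T_j$. Thus $\kappa_j(\alpha)=1$ if all these literals are true, and $\kappa_j(\alpha)\le-1$ otherwise. Set

$$
f_1=\sum_jw_j-x,\qquad E=\sum_i3^{R-i}\gamma_i-H,\qquad H=\frac1{400mM^2}\sum_j\big(w_j+2M\kappa_j(u)\big)^2 .
$$

Each form squared in $H$ has absolute value at most $12M$ and a gradient of $\ell_1$-norm at most $7M$. Hence $\|\nabla H\|_1\le\frac12$.

*The induced region.* Let $(u,\gamma,w)$ be feasible, $\Delta=\|\gamma-\hat\gamma\|_1$ and $0<\lambda\le1$. Replace $\gamma$ by $\gamma+\lambda(\hat\gamma-\gamma)$. Feasibility is restored by lowering each $w_j$ by at most $\lambda\Delta$. By (7), $f_2$ falls by at least $\lambda\Delta/2$.

Small values of $\lambda$ show that every local solution to (2) has $\gamma=\hat\gamma$. The value $\lambda=1$ shows that every local minimizer on the slice $\gamma=\hat\gamma$ is a local solution to (2). This slice is a box on which $f_2$ is strictly concave. By Lemma 4, IR consists of the points satisfying (5) with

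$$
u=\alpha,\qquad\gamma=\hat\gamma,\qquad w_j=\begin{cases}M+\hat\beta_j&\text{if }\kappa_j(\alpha)=1,\\0&\text{otherwise.}\end{cases}\tag{8}
$$

*Verification of (R2).* In the order $u,\gamma,w$, every second level constraint bounds one variable in terms of earlier ones. At a point of IR, the active bounds of each variable are all on the same side. A direction satisfying MF can therefore be chosen one coordinate at a time.

Take any multiplier vector. The variables $u_i$ and $w_j$ occur only in their own bounds and have non-zero partial derivatives, so each has a bound with a positive multiplier. The multipliers of the bounds on $w$ sum to at most $\frac12$.

Let $\mu_i$ be the total multiplier of the lower bounds on $\gamma_i$, and put $\Theta_i=\frac12+\sum_{j>i}\mu_j$. Stationarity gives $|\mu_i-3^{R-i}|\le\Theta_i$, and hence $\Theta_{i-1}\le2\Theta_i+3^{R-i}$. Downward induction yields $\Theta_i<3^{R-i}$, so $\mu_i>0$. The rows with positive multipliers thus contain a non-singular triangular matrix of order $n_2$, and SSOS holds.

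*The first level.* For each $\alpha$, (8) is the graph of a continuous map, which lies in IR over a relatively open subset of $S_1$. Distinct graphs are at positive distance. On the graph, $f_1$ differs by a constant from the positively homogeneous function

$$
F_\alpha(x,\eta)=\sum_{j:\ \kappa_j(\alpha)=1}\hat\beta_j-x .
$$

By (G), $F_\alpha(1,\cdot)$ is affine between consecutive odd integers. At an odd integer, its value is one less than twice the number of terms satisfied by $(\alpha,\hat\xi)$. So its value at every local minimizer is odd.

A local solution with $0<x<1$ would have $F_\alpha=0$ by homogeneity, while $\eta/x$ would locally minimize $F_\alpha(1,\cdot)$. This is impossible. At $x=1$ the term $a_0$ is true, so $F_\alpha\ge1$ and moving towards the origin improves $f_1$.

At the origin $\alpha=(-1,a)$. This point is a local solution exactly when $F_\alpha\ge0$ throughout $S_1$, that is, when $\forall b\,\Phi(a,b)$. □

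The third quantifier arises from the second level's own test for local optimality.

**Lemma 9.** *With $n_1=1$, existence of a local solution is $\Sigma_3^p$-hard under (R4).*

*Proof.* Take $\exists a\,\forall b\,\exists c\,\Phi$ and add the literal $a_0$ to every clause. Let $J$ be the set of all Boolean variables. Let $I\subset J$ consist of $a_0$, $a$ and $b$, and put $\nu=|I|$. Besides $u$, the second level has variables $v$, $\tau$ and $w$, subject to

$$
|v_i|\le x\quad(i\in I),\qquad|w_i|\le\tau\le x\quad(i\in J).
$$

Define

$$
h=\sum_{\text{clauses }C}\ \min_{l\in C}\big(\tau-l(w)\big),
$$

$$
G=\sum_{i\in I}\big(v_i^2+(v_i+w_i)^2\big)+\sum_{i\in J\setminus I}w_i^2+\big(\tau-(\nu-1)x\big)^2 .
$$

With $K=7|J|$, set

$$
f_1=2\tau-x,\qquad25E=Kh-G-2\sum_{i=0}^p(v_{a_i}+3u_i)^2 .
$$

Then $|\partial E/\partial u_i|\le48/25<2$. The function $f_2$ has the form (4) and is strictly concave in the second level variables, so (R4) holds.

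For $x>0$, the vertices of $S(x)$ are $(\alpha,x\sigma,x\pi)$, where $\sigma\in\{-1,1\}^I$ and $\pi$ is a vertex of the pyramid $\{(\tau,w):|w_i|\le\tau\le1\}$. As $x$ varies, each traces a segment, again called a branch. The slope of $f_1$ is $-1$ on the *apex branches*, where $\pi=0$, and $1$ on the others.

Along a branch the edge directions are constant. Since $h$ is positively homogeneous, the edge derivatives of $f_2$ are affine in $x$. Each branch therefore lies in IR for a relatively open set of values $x\in(0,1]$.

The derivative $25\,\partial f_2/\partial v_i$ equals $-2(2v_i+w_i)$ for a variable of $b$, and $-2(6u_j+4v_i+w_i)$ for $i=a_j$. Since $|w_i|\le|v_i|=x\le1$, the inward derivatives along $v$ are all positive exactly when $\sigma=(\alpha,b)$ for some $b$.

The edges of the pyramid leaving its apex have directions $(1,\omega)$ with $\omega\in\{-1,1\}^J$. Suppose that $\omega$ violates $V$ clauses and differs from $\sigma$ in $W$ positions of $I$. On an apex branch, the derivative of $25f_2$ along this edge is

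$$
2KV-2x\sum_{i\in I}\sigma_i\omega_i+2(\nu-1)x=2KV+2x(2W-1).
$$

It is negative if $V=W=0$ and positive otherwise. Thus a point with $x>0$ on an apex branch lies in IR if and only if (5) holds, $\sigma=(\alpha,b)$, and no choice of $c$ extends $\sigma$ to a satisfying assignment.

As in Lemma 7, there is no local solution with $0<x<1$. At $x=1$, the literal $a_0$ satisfies all clauses. So only branches of slope $1$ meet IR there, and these give no local solution.

At $x=0$, the points of IR have $u=(-1,a)$ and all other coordinates zero. Such a point is a local solution exactly when it is not approached within IR along an apex branch. By the preceding description, this means $\forall b\,\exists c\,\Phi(a,b,c)$. □

We can now state the main result.

**Theorem 10.** *For instances with linear $f_1$ and with $f_2$ of the form (4), deciding whether a local solution exists has the following complexity. The same table holds for deciding whether some extreme point of $S$ is a local solution.*

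| Condition | $n_1=1$ | $n_1\ge2$, fixed or part of the input |
|---|---|---|
| (R1) quadratic, strongly regular | NP-complete | NP-complete |
| (R2) quadratic, strongly stable | NP-complete | $\Sigma_2^p$-complete |
| (R3) quadratic, isolated | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete |
| (R4) isolated | $\Sigma_3^p$-complete | $\Sigma_3^p$-complete |

*Proof.* Lemma 6 gives the upper bounds. Lemmas 7, 8 and 9 give the lower bounds, because each condition implies the next and all local solutions in those constructions are extreme points. To increase $n_1$, add first level variables in $[0,1]$ that occur nowhere else. □

By Lemma 6, every entry above NP is one level higher than the upper bound for the global threshold problem over IR. The next result shows that finding a local solution remains hard even when IR has the structure asserted in [4].

**Theorem 11.** *Consider instances with $n_1=1$ whose induced region is a connected union of faces of $S$. Computing the coordinate $x$ of some local solution with error less than $\frac12$ is NP-hard under (R3) and $\Sigma_2^p$-hard under (R4), with respect to Turing reductions. An oracle for the respective class suffices to compute a global minimizer of $f_1$ on IR in polynomial time.*

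*Proof.* Use the constructions of Lemma 7, with $t=x$, and of Lemma 9. Delete $a_0$, $a$, $u$ and the terms of $f_2$ containing $u$. Then $S$ is a pyramid with apex $0$, and the branches are edges through $0$.

In the first construction, IR is the union of the branches. In the second, the edge directions of $S(x)$ for $x>0$ are signed unit vectors and vectors $\pm(1,\omega)$. Along a branch, each edge derivative of $25f_2$ therefore has the form $Kk+\theta x$, where the integer $k$ and the number $\theta$ do not depend on $x$. The bounds

$$
|\partial G/\partial v_i|\le6x,\qquad|\partial G/\partial w_i|\le4x,\qquad|\partial G/\partial\tau|\le2\nu x
$$

give $|\theta|\le6|J|<K$. So the sign of each edge derivative is constant on $(0,1]$.

In both cases IR is a union of edges through $0$, on which $f_1$ has slope $\pm1$. All slopes are $1$ exactly when $\forall b\,\Phi$, respectively $\forall b\,\exists c\,\Phi$, is true. In that case $0$ is the only local solution. Otherwise every local solution has $x=1$. This proves the lower bounds.

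For the last assertion, the minimum over IR is attained at an extreme point, which is short. By the membership test in Lemma 6, the oracle finds the optimal value by binary search and then a minimizer bit by bit. □

Our final bound concerns enumeration and needs no complexity assumption. Here $f_2$ is given by an oracle that returns its value and all its derivatives at a queried point. For linear $f_1$ and smooth, concave, strongly regular $f_2$, Lemmas 4 and 5 show that one query per extreme point identifies all extreme point local solutions.

**Theorem 12.** *For each $p\ge1$ there are a polytope $S$ with $n_1=1$ and $N=2^{p+2}$ extreme points, a linear $f_1$, and a family of strictly concave $C^\infty$ functions $f_2$ with the following properties. Every resulting problem is strongly regular and has exactly one local solution, which is an extreme point. Any randomized algorithm that finds it with probability at least $\frac12$ on every problem of the family needs at least $N/8-1$ queries in the worst case.*

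*Proof.* Let $S=\{(x,v,u):0\le x\le1,\ |v|\le1+x,\ u\in[-1,1]^p\}$ and $f_1=v$. Put

$$
f^0=-(v+4x-1)^2-x^2-\|u\|^2 .
$$

Let $\chi$ be a $C^\infty$ function supported in the open ball of radius $\frac12$ about the origin, with $\chi(0)=1$. For $\alpha\in\{-1,1\}^p$ define

$$
z_\alpha=(0,1,\alpha),\qquad f^\alpha(z)=f^0(z)-\delta\,(v-1)\,\chi(z-z_\alpha).
$$

Choose $\delta>0$ so small that the Hessian remains negative definite. Each $S(x)$ is a full-dimensional box, so Lemma 4 gives strong regularity for $f_2=f^\alpha$.

By Lemma 5, the only candidates for local solutions are the extreme points with $(x,v)=(0,1)$ or $(1,-2)$. The inward derivative of $f^0$ along $v$ is $0$ at the former and $-2$ at the latter. The perturbation affects only the candidate $z_\alpha$, where this derivative becomes $\delta$. The inward derivatives along $u$ there equal $2$. Hence $z_\alpha$ is the unique local solution.

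Fix the random choices of an algorithm making at most $T$ queries, and run it on $f^0$. Its queries meet at most $T$ of the disjoint balls about the points $z_\alpha$. For every other $\alpha$, its run on $f^\alpha$ is identical to this one. It therefore succeeds for at most $T+1$ values of $\alpha$. Averaging gives $(T+1)/2^p\ge\frac12$. □

## 5 Conclusions

Strong regularity does not guarantee a local solution to the QCBP problem. For a linear first level and second level objectives of the form (4), what regularity controls is the cost of deciding existence. With isolated second level local solutions the problem is $\Sigma_3^p$-complete. Removing the nonsmooth terms lowers it to $\Sigma_2^p$, and strong regularity lowers it to NP. Strong stability achieves the same only with one first level variable, unless the hierarchy collapses. In the oracle model, the enumeration suggested in [4] is optimal in the worst case up to a constant factor.

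The lower bounds extend to every class of quasiconcave objectives containing those used here. The complexity upper bounds are proved only for linear $f_1$ and the class (4). Lemmas 7 and 9 use polynomially bounded numerators and denominators, whereas Lemma 8 does not. We do not know whether the strongly stable case with two first level variables is hard in the strong sense.
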